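# Topological Optimality of the Distance to a Measure among k-Nearest Neighbor Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many neighbors a nearest neighbor density estimate needs for its level sets to have the right topology. Weighted estimates with regular weights have a sharp threshold at an explicit multiple of $n^{2/(d+2)}(\log n)^{d/(d+2)}$. Above it, the estimated level set is ambient isotopic to the true one. Below it, all its Betti numbers grow at least polynomially. The threshold of the distance to a measure is the smallest possible, constant included, among all consistent rules that depend monotonically on the distances to the $k$ nearest neighbors. Arbitrary functions of the relative positions of these neighbors can gain at most a factor depending on $d$. The classical $k$-nearest neighbor estimate has no threshold: whenever $k\to\infty$ and $k/n\to0$, its Betti numbers are of exact order $nk^{d-2}$.

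*Index Terms* — Geometric inference, distance to a measure, level sets, $k$-nearest neighbor estimate, sharp threshold, isotopy, Betti numbers.

*2020 Mathematics Subject Classification*: 62G07, 62R40, 60D05.

## 1 Introduction and motivations

Chazal, Cohen-Steiner, and Mérigot [7] introduced the distance to a measure in order to read the shape of a distribution from a noisy sample. Its empirical version is the root mean square distance to the $k$ nearest observations. Biau, Chazal, Cohen-Steiner, Devroye, and Rodríguez [2] turned it into a family of weighted $k$-nearest neighbor density estimates, with the aim of recovering the geometry of level sets.

The theorems of [2] are pointwise, and they separate weighted estimates from the classical one only by a constant in the mean square error. The experiments suggest a much larger difference. Level sets of the classical estimate shed many small components, whereas those of the weighted estimate look homeomorphic to the truth. This raises three questions. When is the topology actually correct? Can a larger $k$ repair the classical estimate? Would another way of combining the neighbors do better than averaging their squared distances?

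To our knowledge, later work leaves these questions open. Chazal, Fasy, Lecci, Michel, Rinaldo, and Wasserman [8] and Chazal, Massart, and Michel [9] control the fluctuations of the empirical distance to a measure. Such control makes spurious features short-lived, but does not exclude them. Chaudhuri and Dasgupta [6] and Kpotufe and von Luxburg [15] recover cluster trees from neighborhood graphs, and the latter authors prune the false branches. Bobrowski, Mukherjee, and Taylor [3] recover homology from the inclusion between two estimated level sets. These procedures work with logarithmically many points per window, but they involve a global step.

For smooth kernel estimates, uniform convergence of derivatives gives sufficient conditions for a plug-in level set to be correct (see Chen, Genovese, and Wasserman [10]). It gives neither a converse nor a constant. Spurious modes in dimension one were counted by Mammen, Marron, and Fisher [16]. For homogeneous Poisson processes, the geometry of the $k$-th neighbor distance was studied by Edelsbrunner and Nikitenko [11] and Reani and Bobrowski [19, 20].

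We answer the three questions for regular levels of a $\mathcal C^1$ density in any dimension $d\ge2$. The lower bounds estimate the probability of a small prescribed feature and then repeat the trial at many sites. This scheme is the barrier method of Nazarov and Sodin [18], applied to higher Betti numbers by Gayet and Welschinger [14]. Here we must find the exact exponential cost of the cheapest feature. For the optimality theorem, we must do so without a formula for the estimate.

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates the threshold in an example. Section 5 contains the proofs.

## 2 Connection with level set estimation

Let $X_1,\dots,X_n$ be independent with law $\mu$ and density $f$ on $\mathbb R^d$, $d\ge2$. Let $X_{(j)}(x)$ be the $j$-th nearest neighbor of $x$, with ties broken lexicographically, and put $R_j(x)=\|X_{(j)}(x)-x\|$. We write $\mathcal B(x,r)$ for a closed ball and $V_d$ for the volume of the unit ball. Throughout, $k=k_n\to\infty$ and $k/n\to0$.

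Fix $1\le p\le d$ and a probability measure $\nu$ on $(0,1]$ such that
$$\int s^{p/d-1}\,\nu(\mathrm ds)<\infty .\tag{2.1}$$
This is no restriction when $p=d$, the case analyzed in [2]. With $p_{nj}=\nu\big((\frac{j-1}k,\frac jk]\big)$, the weighted estimate is
$$f_n(x)=\frac1{nV_d}\left(\frac{\sum_{j=1}^kp_{nj}\,j^{p/d}}{\sum_{j=1}^kp_{nj}\,R_j(x)^p}\right)^{d/p}.$$
The distance to a measure corresponds to $p=2$ and uniform $\nu$. The classical estimate corresponds to the Dirac mass at $1$.

We call $\nu$ *regular* if it has a density $w(s)=s^{-\alpha}w_0(s)$, where $0\le\alpha<p/d$ and $w_0$ has bounded variation on $[0,1]$. For $p=d$, this covers the laws of all powers $U^a$, $a>0$, of a uniform variable $U$, which are the weights compared in [2].

Put $M=\int s^{p/d}\nu(\mathrm ds)$ and define the radial probability density
$$K(y)=\frac1{MV_d}\int s^{p/d-1}\mathbf 1_{[\|y\|^d\le s]}\,\nu(\mathrm ds).$$
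The weights enter our results only through
$$\sigma^2=V_d\int(\partial_1K)^2,$$
taken to be infinite if the weak derivative is not in $L^2$. For regular $\nu$, polar coordinates give
$$\sigma^2=\frac d{M^2}\int_0^1s^{2(p-1)/d}w(s)^2\,\mathrm ds<\infty .\tag{2.2}$$
Since $K$ vanishes outside the unit ball, the Cauchy-Schwarz inequality applied to $1=-\int y_1\partial_1K$ gives
$$\sigma^2\ge d+2 .$$
Equality holds exactly for the Epanechnikov kernel $K\propto(1-\|y\|^2)_+$ (see [12], and Müller [17] for such extremal problems), that is, for $\nu(\mathrm ds)\propto s^{(2-p)/d}\mathrm ds$. For $p=2$ this is the distance to a measure. For $p=d$ it is the law of $U^{d/2}$, singled out in [2] for its mean square error.

We make the following assumption throughout.

**(H)** The density $f$ is $\mathcal C^1$ with bounded gradient, $I=[t_-,t_+]\subset(0,\max f)$, and $\nabla f\ne0$ on $S=f^{-1}(I)$.

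A Lipschitz density vanishes at infinity, so $S$ is compact. Let $\ell$ be its dimension: $\ell=d-1$ if $t_-=t_+$, and $\ell=d$ otherwise. Set
$$\gamma=\min_S\frac{\|\nabla f\|}{f^{1+1/d}},\qquad L_t=\{f\ge t\},\qquad \hat L_t=\{f_n\ge t\}.$$

We will compare $\hat L_t$ with a much larger class of estimates. A *$k$-nearest neighbor rule* is a random set
$$\hat L=\big\{x:\ (X_{(1)}(x)-x,\dots,X_{(k)}(x)-x)\in\mathcal D_n\big\},$$
where $\mathcal D_n$ is any deterministic Borel set. It may depend on $n$, on the level, and even on $f$. The rule is *monotone* if
$$\hat L=\{x:\ (R_1(x),\dots,R_k(x))\in\mathcal D_n'\}$$
for a Borel set $\mathcal D_n'\subset[0,\infty)^k$ that is stable under decreasing coordinates. In other words, bringing the neighbors closer never removes a point from the set. Monotone rules include sublevel sets of power means with arbitrary nonnegative weights depending on $n$, of medians, and of trimmed means.

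A rule is *consistent* at level $t$ if, for every $\delta>0$,
$$\mathbb P(L_{t+\delta}\subset\hat L\subset L_{t-\delta})\to1 .$$

## 3 Asymptotic results

We write "w.h.p." for "with probability tending to one", and $\beta_i$ for the $i$-th Betti number in singular homology over a fixed field. Define
$$k_n^\star=\left(\frac{2\ell\sigma^2\log n}{(d+2)\gamma^2}\right)^{\frac d{d+2}}(nV_d)^{\frac2{d+2}},\qquad\theta_n=\left(\frac{k}{k_n^\star}\right)^{1+\frac2d},$$
with $\theta_n=0$ if $\sigma=\infty$. The first two theorems show that $k_n^\star$ is a sharp threshold for regular weights.

**Theorem 3.1** *Let $\nu$ be regular and $\liminf\theta_n>1$. Then, w.h.p., there is an ambient isotopy of $\mathbb R^d$ that carries $L_t$ onto $\hat L_t$ and $\{f=t\}$ onto $\{f_n=t\}$, simultaneously for all $t\in I$.*

**Theorem 3.2** *Let $\nu$ satisfy (2.1), and suppose that $\limsup\theta_n\le\theta<1$. If $\sigma=\infty$, suppose also that $k=\mathcal O(n^{2/(d+2)}(\log n)^{d/(d+2)})$. Let $0\le i\le d-1$.*

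*(i) If $I=\{t\}$, then for every $\varepsilon>0$, w.h.p.,*
$$\beta_i(\hat L_t)\ge n^{(1-\theta)\frac{d-1}{d+2}-\varepsilon}.$$

*(ii) If $t_-<t_+$, then w.h.p. there is $t\in I$ with $\beta_i(\hat L_t)>\beta_i(L_t)$.*

For a single level, the threshold of the distance to a measure is therefore
$$k_n^\circ=\left(\frac{2(d-1)\log n}{\gamma^2}\right)^{\frac d{d+2}}(nV_d)^{\frac2{d+2}} .$$
Because $\sigma^2\ge d+2$, no fixed choice of weights does better. Our main result extends this to all monotone rules.

**Theorem 3.3** *Let $I=\{t\}$, and let $\hat L$ be a $k$-nearest neighbor rule that is consistent at level $t$.*

*(i) If the rule is monotone and $\limsup(k/k_n^\circ)^{1+2/d}\le\theta<1$, then for every $\varepsilon>0$, w.h.p., $\hat L$ has at least $n^{(1-\theta)\frac{d-1}{d+2}-\varepsilon}$ connected components.*

*(ii) If the rule is arbitrary and $k\le10^{-d}k_n^\circ/3$, then, w.h.p., $\hat L$ has at least $n^{\frac{d-1}{2(d+2)}}$ connected components.*

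Thus, for each density satisfying (H), the distance to a measure succeeds with $(1+\varepsilon)k_n^\circ$ neighbors. Every consistent monotone rule fails with $(1-\varepsilon)k_n^\circ$ neighbors, even one designed for that density. Part (ii) shows that the global step in [3, 15] cannot be replaced by any deterministic rule based on the relative positions of logarithmically many neighbors.

For the classical estimate, increasing $k$ does not help.

**Theorem 3.4** *Let $I=\{t\}$ and let $\nu$ be the Dirac mass at $1$. There are constants $c,C>0$, depending only on $f$ and $t$, such that for every sequence with $k\to\infty$ and $k/n\to0$,*
$$\mathbb P\Big(\min_{0\le i\le d-1}\beta_i(\hat L_t)\ge c\,nk^{d-2}\Big)\to1$$
*and, for all large $n$,*
$$\mathbb E\sum_{i}\beta_i(\hat L_t)\le C\,nk^{d-2}.$$

In the plane, the number of spurious components is of order $n$ regardless of $k$. For $d\ge3$, more smoothing creates more of them. The mean square optimal choice $k\asymp n^{4/(d+4)}$ of [2] lies far above $k_n^\star$. At that choice every regular weighted estimate is topologically correct and the classical one is not, which is the contrast observed in [2].

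We do not treat the critical window $\theta_n\to1$ or critical levels of $f$, and we do not know the best constant in Theorem 3.3(ii).

## 4 A numerical illustration

For the standard normal density in the plane, $\gamma^2=-2\log(2\pi t)/t$, so that
$$k_n^\circ=\sqrt{\frac{\pi t\,n\log n}{-\log(2\pi t)}}.$$
Data set D1 of [2] has this law and $n=5000$. At the levels plotted there, the formula gives the following values.

| $t$ | 0.02 | 0.04 | 0.06 | 0.08 | 0.10 | 0.12 | 0.14 |
|---|---|---|---|---|---|---|---|
| $k_n^\circ$ | 36 | 62 | 91 | 125 | 170 | 238 | 382 |

The cross-validated value $k=210$ of [2] exceeds the threshold except near the critical value $1/(2\pi)\approx0.159$. This agrees with the report that the level sets look correct away from critical values. The table evaluates an asymptotic formula and is not a finite-sample guarantee.

## 5 Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. Put $h_n=(k/n)^{1/d}$ and $h(\lambda)=(k/(nV_d\lambda))^{1/d}$. Given a site $z$ and a scale $h$, we use local coordinates $x=z+hu$, and write $Y_i=(X_i-z)/h$ and $r_j(u)=R_j(z+hu)/h$. If $h=h(\lambda)$, then
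$$f_n(z+hu)=\lambda\left(\frac{M_k}{D(u)}\right)^{d/p},\qquad D(u)=\int r_{\lceil ks\rceil}(u)^p\,\nu(\mathrm ds),\tag{5.1}$$
where $M_k=\int(\lceil ks\rceil/k)^{p/d}\nu(\mathrm ds)$. Since $p\le d$,
$$|y^{p/d}-s^{p/d}|\le s^{p/d-1}|y-s|\qquad(y\ge0,\ s>0).\tag{5.2}$$
In particular, $M_k=M+\mathcal O(1/k)$. With $b_z=\nabla f(z)/f(z)$, the definition of $\theta_n$ reads
$$\min_{z\in S}\frac{k\,h(f(z))^2\|b_z\|^2}{2\sigma^2}=\theta_n\frac{\ell}{d+2}\log n.\tag{5.3}$$
Probability spaces are completed, so that the event that a rule meets a given Borel set is measurable.

### 5.1 Four basic lemmas

Let $\xi(y)=y/\|y\|$, with $\xi(0)=0$, and let $N(B)$ be the number of observations in $B$. For $B=\mathcal B(x,r)$, put $G(B)=\sum_{X_i\in B}\xi(X_i-x)$ and
$$\operatorname{dev}(B)=|N(B)-\mathbb EN(B)|+\|G(B)-\mathbb EG(B)\|.$$

**Lemma 5.1** *(a) For every ball $W$, $\mathbb E\sup_{B\subset W}\operatorname{dev}(B)\le C\sqrt{\mathbb EN(W)}$. The same holds for a Poisson process.*

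*(b) On an event $\Omega_n$ of probability tending to one, all balls satisfy*
$$\operatorname{dev}(B)\le C\big(\sqrt{n\mu(B)\log n}+\log n\big).$$

**Proof of Lemma 5.1** The sectors $\{y\in\mathcal B(x,r)\setminus\{x\}:\langle\xi(y-x),e\rangle\ge a\}$ and the balls form a semialgebraic family, hence a Vapnik-Chervonenkis class. For unit vectors $\xi$ and $e$,
$$\langle\xi,e\rangle=\int_{-1}^1\mathbf 1_{[\langle\xi,e\rangle\ge a]}\,\mathrm da-1,$$
so it suffices to bound the deviations of counts in this class. Part (a) is then [21, Theorem 2.14.1] with envelope $\mathbf 1_W$; in the Poisson case, condition on $N(W)$. Part (b) is the relative deviation inequality [4, Theorem 5.1]. ■

**Lemma 5.2** *Suppose that $kh_n^2\ge c\log n$. On $\Omega_n$, for large $n$, we have $|f_n-f|\le Ch_n$ on $\{f\ge t_-/2\}$, and $f_n\le t_-/2+Ch_n$ elsewhere. Moreover, if $f(x)\ge t_-/2$,*
$$\max_{j\le k}\left|\frac{R_j(x)^d}{h(f(x))^d}-\frac jk\right|\le Ch_n.$$

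**Proof of Lemma 5.2** Use the site $x$ and the scale $h(\lambda)$, where $\lambda=\max(f(x),t_-/2)$. For $r\le2$, Lemma 5.1(b) and the Lipschitz property give $N(\mathcal B(x,hr))\le k(r^d+Ch_n)$. Hence $r_j(0)^d\ge j/k-Ch_n$. If $\lambda=f(x)$, the count is also at least $k(r^d-Ch_n)$, whence $r_j(0)^d\le j/k+Ch_n$. Conclude with (2.1), (5.1) and (5.2). ■

**Lemma 5.3** *Let $W$ be a Borel set with $\mu(W)\le1/2$.*

*(a) The probability of an event determined by the observations in $W$ is at most $C$ times its probability under the Poisson process of intensity $nf$.*

*(b) Let $0\le a'<a$, and let $B_1,\dots,B_J\subset W$ be disjoint balls, with $J\ge n^{a-\mathrm o(1)}$. Let $g_j$ be functions such that, uniformly in $j$,*
$$\sup_{B_j}|g_j/f-1|\to0,\qquad\frac n2\int_{B_j}\frac{(g_j-f)^2}f\le(a'+\mathrm o(1))\log n.$$
*Let $E_j$ be an event determined by the points in $B_j$, whose probability under the Poisson process of intensity $ng_j$ is at least $c$. Then, for $0<\varepsilon<a-a'$, w.h.p. at least $n^{a-a'-\varepsilon}$ of the $E_j$ occur for the sample.*

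We call $\frac n2\int_{B_j}(g_j-f)^2/f$ the *cost* of $g_j$.

**Proof of Lemma 5.3** Given $N(W)=j$, the sample and the Poisson process have the same law in $W$. The ratio of their probabilities of $[N(W)=j]$ is
$$\frac{\mathbb P\big(\mathrm{Poisson}(n-n\mu(W))=n-j\big)}{\mathbb P\big(\mathrm{Poisson}(n)=n\big)},$$
which is bounded by Stirling's formula. This proves (a).

For (b), let $P$ and $Q$ be the Poisson laws on $B_j$ with intensities $nf$ and $ng_j$. Under $Q$, the variable $\log(\mathrm dQ/\mathrm dP)$ has mean
$$n\int_{B_j}\big(g_j\log(g_j/f)-g_j+f\big)\le(a'+\mathrm o(1))\log n$$
and variance $n\int_{B_j}g_j\log^2(g_j/f)=\mathcal O(\log n)$. By Chebyshev's inequality, $Q(\mathrm dQ/\mathrm dP>n^{a'+\varepsilon/2})\to0$. Thus $P(E_j)\ge(c/2)n^{-a'-\varepsilon/2}$ for large $n$. The $E_j$ are independent for the Poisson process, so Chebyshev's inequality and (a) finish the proof. ■

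Fix $0\le i\le d-1$, write $u=(u_1,u',u'')\in\mathbb R\times\mathbb R^i\times\mathbb R^{d-1-i}$, and set
$$H(u)=u_1^3-u_1+\|u'\|^2-\|u''\|^2 .$$
Let
$$\Gamma^+=\{u''=0,\ \|u'\|^2=(u_1+\tfrac12)(2-u_1)\},\qquad\Gamma^-=\{u'=0,\ \|u''\|^2=(\tfrac12-u_1)(2+u_1)\}.$$
These are spheres of dimensions $i$ and $d-1-i$ in $\mathcal B(0,2)$. A set $L$ *has an $i$-link* in a ball $B$ if some invertible affine map sends $\Gamma^+$ into $B\cap L$ and $\Gamma^-$ into $B\setminus L$.

**Lemma 5.4** *We have $H>0$ on $\Gamma^+$ and $H<0$ on $\Gamma^-$. If $L$ has $i$-links in $J$ disjoint balls, the $J$ copies of $\Gamma^+$ are linearly independent in the reduced homology of $L$. In particular, $\beta_i(L)\ge J$.*

**Proof of Lemma 5.4** On $\Gamma^+$, either $u_1^3-u_1>0$, or $u_1\in[0,1]$. In the second case $u_1^3-u_1>-1$ and $\|u'\|^2\ge1$. So $H>0$ on $\Gamma^+$, and the claim for $\Gamma^-$ is symmetric.

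The flat disc bounded by $\Gamma^+$ meets $\Gamma^-$ transversally at the single point $(1/2,0,0)$, so the linking number is $\pm1$. Linking with the $j$-th copy of $\Gamma^-$ is a linear form on $\tilde H_i(L)$. It equals $\pm1$ on the $j$-th copy of $\Gamma^+$, and vanishes on the others, which bound in their own balls. ■

### 5.2 Proof of Theorem 3.1

Here $kh_n^2\ge c\log n$. Choose $\delta\in(0,1)$ with $(1-\delta)^2\liminf\theta_n>1$. Let
$$T_n=\{t_--C_1h_n\le f\le t_++C_1h_n\},$$
where $C_1$ exceeds the constant of Lemma 5.2. We first show that, w.h.p.,
$$\|\nabla f_n-\nabla f\|\le(1-\delta/2)\|\nabla f\|\quad\text{almost everywhere on }T_n.\tag{5.4}$$

Cover $T_n$ by $\mathcal O(h_n^{-\ell})=\mathcal O(n^{\ell/(d+2)})$ balls $\mathcal B(z,h)$, with $z\in T_n$ and $h=h(f(z))$. All estimates below are uniform over these balls. Consider $\|u\|\le1$ such that the distances $\|Y_i-u\|$ are distinct and positive; this excludes a closed null set. Put
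$$\xi_j=\xi(Y_{(j)}-u),\qquad a_j=kp_{nj}\,r_j(u)^{p-1}.$$
Differentiating (5.1) and using Lemma 5.2 gives, on $\Omega_n$,
$$\nabla f_n(z+hu)=(1+\mathrm o(1))\,\frac{d\,f(z)}{Mkh}\sum_{j=1}^ka_j\xi_j.\tag{5.5}$$
Fix $\varepsilon>0$. We split the sum at $j_0=\lfloor\eta k\rfloor$, where $\eta>0$ is small.

*The closest neighbors.* By symmetry and the Lipschitz property, $\|\mathbb EG(\mathcal B(z+hu,hr))\|\le Ckhr^d$ for $r\le2$. On $\Omega_n$, Lemma 5.1(b) therefore gives, for $j\le k$,
$$r_j(u)^d\le C\,\frac{j+\log n}k,\qquad\|\xi_1+\dots+\xi_j\|\le C\big(hj+\sqrt{j\log n}\big)\le Ch\sqrt{jk}.$$
For $j<\log n$, the second bound is just the triangle inequality.

Let $q=(p-1)/d$ and $\chi=q+\frac12-\alpha$. Since $\alpha<q+1/d$, we have $\chi>0$. On a block $m\le j<2m$, the sequence $kp_{nj}$ has supremum and variation at most $C(m/k)^{-\alpha}$, while $r_j^{p-1}$ is monotone. By summation by parts, the block contributes at most
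$$Ckh\,(m/k)^{1/2-\alpha}\big((m+\log n)/k\big)^q .$$
Summing over dyadic $m$, we obtain
$$\Big\|\sum_{j\le j_0}a_j\xi_j\Big\|\le Ckh\Big(\eta^\chi+(\log n)^q\Big(\frac{\log n}k\Big)^\chi\Big)\le\varepsilon kh\tag{5.6}$$
for small $\eta$ and large $n$, because $k$ exceeds a power of $n$.

*The other neighbors.* Let $\omega(r)=r^{p-1}w(r^d)\mathbf 1_{[r\le1]}$, and let $\|\cdot\|_*$ be the norm of $L^2([0,2],r^{d-1}\mathrm dr)$. By a change of variables and (2.2),
$$\int\omega(r)r^d\,\mathrm dr=M/d,\qquad\|\omega\|_*=\sigma M/d.$$
The remaining sum equals
$$Z(A,u)=\sum_{i=1}^nA(\|Y_i-u\|)\,\xi(Y_i-u)$$
for the random function $A=\sum_{j_0<j\le k}a_j\mathbf 1_{(r_{j-1},r_j]}$.

On $\Omega_n$, the supremum and variation of this function are bounded by a constant depending on $\eta$. By Lemma 5.2, $|r_j^d-j/k|\le Ch$. As $w$ is continuous almost everywhere, bounded convergence shows that $\|A-\omega\mathbf 1_{[r^d>\eta]}\|_*\to0$, uniformly on $\Omega_n$. For small $\eta$ and large $n$, it follows that $A$ belongs to the deterministic class
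$$\mathcal A=\Big\{A=\sum_mc_m\mathbf 1_{[0,\rho_m]}:\ \rho_m<2,\ \sum_m|c_m|<C_\eta,\ \|A-\omega\|_*<\varepsilon\Big\},$$
where the sums are finite and $C_\eta$ is a suitable constant.

The intensity of the $Y_i$ on $\mathcal B(0,3)$ is $(k/V_d)(1+h\langle b_z,y\rangle+\mathrm o(h))$. Hence, uniformly over deterministic $A\in\mathcal A$ and $\|u\|\le1$,
$$\mathbb EZ(A,u)=kh\Big(b_z\int A(r)r^d\,\mathrm dr+\mathrm o(1)\Big),\qquad\Big\|\mathbb EZ(A,u)-\frac{Mkh}d\,b_z\Big\|\le C\varepsilon kh.\tag{5.7}$$
For every unit vector $e$, the variance of $\langle Z(A,u),e\rangle$ is at most
$$k(1+\mathrm o(1))\|A\|_*^2\le v:=k(\sigma M/d+2\varepsilon)^2 .$$

Let $Z^*=\sup_{A,u,e}\langle Z(A,u)-\mathbb EZ(A,u),e\rangle$. We take the parameters in countable dense sets, which suffices since $\nabla f_n$ is continuous at the points $u$ under consideration. Each $Z(A,u)$ is a combination of vectors $G(B)$ with coefficients of total size at most $C_\eta$. Thus $\mathbb EZ^*\le CC_\eta\sqrt k$ by Lemma 5.1(a).

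Bousquet's inequality [5], for a supremum of centered i.i.d. sums of variance at most $v$ whose uncentered terms are bounded by $C_\eta$, implies
$$\mathbb P\big(Z^*\ge2\,\mathbb EZ^*+\sqrt{2vy}+3C_\eta y\big)\le e^{-y},\qquad y>0.$$
Take $y=(1-\delta)^2kh^2\|b_z\|^2/(2\sigma^2)$. Both $\sqrt k$ and $y$ are $\mathrm o(kh)$. So, with probability at least $1-e^{-y}$,
$$Z^*\le(1-\delta+C\varepsilon)\,\frac{Mkh}d\,\|b_z\|.\tag{5.8}$$
By (5.3) and the choice of $\delta$, the sum of $e^{-y}$ over the covering balls tends to zero. Combining (5.5)–(5.8), with $\varepsilon$ small, proves (5.4).

*The isotopy.* Fix a smooth vector field $\mathbf v$ uniformly close to $\nabla f$ near $S$. By (5.4), $\langle\nabla f,\mathbf v\rangle\ge c$ and $\langle\nabla f_n,\mathbf v\rangle\ge c$ almost everywhere on $T_n$. As $f_n$ is locally Lipschitz, mollification shows that both functions increase strictly along every flow line of $\mathbf v$ in $T_n$.

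The flow identifies $T_n$ with $\{f=t_-\}\times[t_--C_1h_n,t_++C_1h_n]$, the second coordinate being $f$. By Lemma 5.2, $f_n<t_-$ on and below the lower boundary, and $f_n>t_+$ on and above the upper boundary. On the flow line through $x$, each value $t\in I$ is thus taken by $f_n$ at a unique height $\psi(x,t)$. The function $\psi$ is continuous and strictly increasing in $t$.

Extend $\psi(x,\cdot)$ affinely to the two remaining intervals so that it fixes the endpoints. The maps
$$(x,t)\mapsto\big(x,(1-s)t+s\psi(x,t)\big),\qquad0\le s\le1,$$
extended by the identity outside $T_n$, form the required isotopy. ■

### 5.3 Proof of Theorem 3.2

*Response to a perturbation.* Let $\phi$ be continuous on $\mathcal B(0,3)$, and let $\zeta_n\to0$ with $\zeta_n\sqrt k\to\infty$. In local coordinates at scale $h(\lambda)$, replace the data by a Poisson process of intensity $(k/V_d)(1+\zeta_n\phi)$ on $\mathcal B(0,3)$. We claim that w.h.p. $r_k\le2$ on $\mathcal B(0,1)$, and that
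$$\sup_{\|u\|\le1}\left|\frac{f_n(z+hu)/\lambda-1}{\zeta_n}-K*\phi(u)\right|\to0\quad\text{in probability}.\tag{5.9}$$

Let $\bar\phi(u,r)$ be the average of $\phi$ over $\mathcal B(u,r)$. By Lemma 5.1(a), this ball contains $kr^d(1+\zeta_n\bar\phi(u,r))+\mathcal O_{\mathbb P}(\sqrt k)$ points, uniformly in $\|u\|\le1$ and $r\le2$. This gives $r_k\le2$ w.h.p. Since $\bar\phi$ is uniformly continuous, inversion gives
$$r_{\lceil ks\rceil}(u)^d=s-\zeta_ns\,\bar\phi(u,s^{1/d})+\mathrm o_{\mathbb P}(\zeta_n),$$
uniformly in $u$ and $s\in(0,1]$. Raise this to the power $p/d$ and integrate. Small values of $s$ are controlled by (5.2) and (2.1), so
$$D(u)=M\Big(1-\frac pd\,\zeta_n\,K*\phi(u)\Big)+\mathrm o_{\mathbb P}(\zeta_n)$$
uniformly in $u$. With (5.1), this proves (5.9).

*A cheap perturbation that creates a link.* Let $b\ne0$ and $\varepsilon'>0$. We construct a smooth $\phi$ such that
$$\frac1{2V_d}\int_{\mathcal B(0,3)}\big(\phi(y)-\langle b,y\rangle\big)^2\mathrm dy<\frac{\|b\|^2}{2\sigma^2}+\varepsilon',\tag{5.10}$$
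and such that $\pm K*\phi>0$ on the images of $\Gamma^\pm$ under an invertible linear map sending both spheres into $\mathcal B(0,1)$.

Take $b$ along the positive first axis. By duality, also when $\sigma=\infty$,
$$\sup\Big\{\int K\,\partial_1\psi:\ \psi\in\mathcal C_c^\infty,\ \|\psi\|_2\le1\Big\}=\frac{\sigma}{\sqrt{V_d}}.$$
We can thus choose $\psi$ with $\int K\partial_1\psi=-\|b\|$ such that $\phi=\langle b,\cdot\rangle+\psi$ satisfies (5.10). Replace $\psi$ by its part that is odd in $y_1$ and even in each other coordinate. This preserves the integral and does not increase the norm. Then $F=K*\phi$ is smooth, has the same parities, and satisfies $\partial_1F(0)=0$. Consequently,
$$F(u)=c_0u_1^3+\mathcal O\big(|u_1|(\|u'\|^2+\|u''\|^2)+\|u\|^5\big).$$

Convolution with $K$ preserves the leading terms of polynomials, so it is a bijection on those of degree at most three. We may therefore add to $F$ any such polynomial with small enough coefficients, without losing (5.10). First arrange in this way that $c_0\neq0$. Then add
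$$\tau(\|u'\|^2-\|u''\|^2)-c_0\eta^2u_1,$$
where $\tau>0$ is small and fixed. The resulting function $F_\eta$ satisfies
$$\frac1{|c_0|\eta^3}F_\eta\Big(\operatorname{sign}(c_0)\,\eta u_1,\ \sqrt{|c_0|\eta^3/\tau}\,(u',u'')\Big)\to H(u)\qquad\text{as }\eta\to0,$$
uniformly on $\mathcal B(0,2)$. By Lemma 5.4, a small $\eta$ completes the construction.

*Conclusion.* Arguing along subsequences, we may assume that $kh_n^2/\log n\to\kappa\in[0,\infty)$. Let $z_0\in S$ attain $\gamma$, take $b=b_{z_0}$, and let $W$ be a small ball around $z_0$.

Suppose first that $\kappa>0$. Then $W$ contains $n^{\ell/(d+2)-\mathrm o(1)}$ disjoint balls $\mathcal B(z,3h)$, with $z\in S$ and $h=h(f(z))$. On each, put $g(z+hu)=f(z)(1+h\phi(u))$. Its cost is
$$\frac{kh^2}{2V_d}\Big(\int_{\mathcal B(0,3)}\big(\phi(y)-\langle b_z,y\rangle\big)^2\mathrm dy+\mathrm o(1)\Big)\le\Big(\frac{\theta\ell}{d+2}+\frac\varepsilon2\Big)\log n,$$
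by (5.3) and (5.10), provided $\varepsilon'$ and $W$ are small.

Consider the event that $r_k\le2$ on $\mathcal B(0,1)$ and $\hat L_{f(z)}$ has the link constructed above in $\mathcal B(z,h)$. It is determined by the points in $\mathcal B(z,3h)$. By (5.9), its probability under the intensity $ng$ tends to one, uniformly in $z$. Lemma 5.3 yields at least $n^{(1-\theta)\ell/(d+2)-\varepsilon}$ links w.h.p., for every small $\varepsilon$. Lemma 5.4 now gives (i).

For (ii), take one link, at level $t=f(z)$. For a small fixed $\delta$, Lemma 5.2 gives $L_{t+\delta}\subset\hat L_t\subset L_{t-\delta}$. There is no critical value in $[t-\delta,t+\delta]$, so the composite inclusion is a homotopy equivalence. Hence $H_i(\hat L_t)\to H_i(L_{t-\delta})$ is onto. The link provides a nonzero element of its kernel, because $\mathcal B(z,h)\subset L_{t-\delta}$. Thus $\beta_i(\hat L_t)>\beta_i(L_{t-\delta})=\beta_i(L_t)$.

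If $\kappa=0$, choose $\zeta_n$ with
$$\max(h_n,k^{-1/2})\ll\zeta_n\ll\min\big(1,\sqrt{(\log n)/k}\big).$$
Use $g(z+hu)=f(z)(1+\zeta_n\phi(u))$ at sites on $\{f=t_-\}$. There are at least $n^{(d-1)/(d+2)-\mathrm o(1)}$ disjoint balls, and the cost is $\mathcal O(k\zeta_n^2)=\mathrm o(\log n)$. The same argument gives $\beta_i(\hat L_{t_-})\ge n^{(d-1)/(d+2)-\varepsilon}$ w.h.p., which implies both assertions. ■

### 5.4 Proof of Theorem 3.3

A rule using $k$ neighbors is also a rule using any larger number, and it remains monotone if it was. We may thus assume that $(k/k_n^\circ)^{1+2/d}\to\theta>0$. In part (i) this may require a slight increase of $\theta$, which is absorbed by $\varepsilon$. In part (ii) we take $\theta=10^{-(d+2)}/3$. We use the scale $h=h(t)$ throughout, so that $kh^2\asymp\log n$.

*A nearly flat patch.* We treat both parts together, with three parameters.

- In part (i), $\eta>0$ is small, $\tau=\eta$ and $\rho=1+5\eta$.
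- In part (ii), $\eta=2$, $\tau=0$ and $\rho=10$.

Let $Q_\lambda$ be the Poisson law on $\mathcal B(0,\rho)$ with intensity $\frac k{tV_d}(\lambda-\tau h\|u\|^2)$. It corresponds to the density $g(z+hu)=\lambda-\tau h\|u\|^2$.

Let $z_0\in S$ attain $\gamma$, and let $W$ be a small ball around $z_0$. Choose $\delta>0$ small in terms of $W$ and $\eta$. For $|\lambda-t|\le2\delta$, the implicit function theorem gives at least $ch^{-(d-1)}$ disjoint balls $\mathcal B(z,\rho h)\subset W$ with $f(z)=\lambda$. On each of them, the cost of $g$ is
$$\frac{kh^2}{2\lambda tV_d}\Big(\int_{\mathcal B(0,\rho)}\big(\langle\nabla f(z),u\rangle+\tau\|u\|^2\big)^2\mathrm du+\mathrm o(1)\Big).$$
For $z=z_0$, $\lambda=t$ and $\tau=0$, this is $(\rho^{d+2}\theta+\mathrm o(1))\frac{d-1}{d+2}\log n$. Choose $W$ and $\delta$, and in part (i) also $\eta$, small enough. Lemma 5.3 then gives the following.

**(P)** If $|\lambda_n-t|\le2\delta$ and $Q_{\lambda_n}(E_n)\ge c$, then w.h.p. the number of sites on $\{f=\lambda_n\}$ at which $E_n$ occurs is at least the bound claimed in the theorem. This also holds along subsequences.

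*Three local events.* Let $B_0=\mathcal B(0,\eta)$ and $\Sigma=\partial\mathcal B(0,4\eta)$. The sphere $\Sigma$ is covered by $m_d$ translates of $B_0$, where $m_d$ depends only on $d$.

Let $\mathcal R$ be the event that $r_k\le\rho-4\eta$ on $\mathcal B(0,4\eta)$. For small $\delta$, Lemma 5.1(a) gives $Q_\lambda(\mathcal R)\to1$. On $\mathcal R$, the trace of $\hat L$ on $\mathcal B(0,4\eta)$ is determined by the points in $\mathcal B(0,\rho)$. Define
$$E^{\rm in}=\mathcal R\cap[\hat L\cap B_0\ne\emptyset],\qquad E^{\rm out}=\mathcal R\cap[\hat L\cap B_0=\emptyset],\qquad E^{\rm iso}=E^{\rm in}\cap[\hat L\cap\Sigma=\emptyset].$$
On $E^{\rm iso}$, the set $\hat L$ has a component enclosed by $\Sigma$.

Put $\Delta=\tau h\eta^2$. We claim that there is a function $\pi=\pi_n$ with values in $[0,1]$, nondecreasing in part (i) and continuous in part (ii), such that, uniformly in $|\lambda-t|\le2\delta$,
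$$\begin{aligned}Q_\lambda(E^{\rm in})&\ge\pi(\lambda-4\Delta)-\mathrm o(1),\\Q_\lambda(E^{\rm out})&\ge1-\pi(\lambda+\Delta)-\mathrm o(1),\\Q_\lambda(E^{\rm iso})&\ge\pi(\lambda-4\Delta)\big(1-m_d\,\pi(\lambda-9\Delta)\big)-\mathrm o(1).\end{aligned}\tag{5.11}$$
Below, $P_\lambda$ denotes the homogeneous Poisson law on $\mathbb R^d$ with intensity $k\lambda/(tV_d)$.

*Proof of (5.11) in part (ii).* Let $\tilde L=\{u\in\hat L:r_k(u)\le2\}$ and $\pi(\lambda)=P_\lambda(\tilde L\cap B_0\ne\emptyset)$. Membership of $u$ in $\tilde L$ depends only on the points of $\mathcal B(u,\eta)$. Hence $\pi$ is continuous, and the events that $\tilde L$ meets $B_0$ and that it meets $\Sigma$ are independent. By stationarity, the latter has probability at most $m_d\pi(\lambda)$. On $\mathcal R$, the sets $\tilde L$ and $\hat L$ agree in $\mathcal B(0,4\eta)$. Since $\Delta=0$, (5.11) follows.

*Proof of (5.11) in part (i).* We now need independence at a scale $\eta$ much smaller than the range of the rule. We obtain it by replacing the distances to all but the closest neighbors with deterministic numbers. Put
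$$\Phi(\lambda,r)=\frac kt\,r^d\Big(\lambda-\frac{d}{d+2}\,\tau hr^2\Big),\qquad\lambda_u=\lambda-\tau h\|u\|^2 .$$
Under $Q_\lambda$, a ball $\mathcal B(u,r)\subset\mathcal B(0,\rho)$ has mean count exactly $\Phi(\lambda_u,r)$.

Let $j_0=\lfloor\eta^dk/2\rfloor$. For $j_0<j\le k$ and $|\lambda-t|\le3\delta$, let $\varrho_j(\lambda)$ be the unique solution in $[0,2]$ of $\Phi(\lambda,r)=j$. It decreases with $\lambda$, and lies in $[\eta/2,1+\eta]$ for small $\delta$ and large $n$. Define
$$\tilde L_\lambda=\Big\{u:\ h\cdot\big(r_1(u)\wedge\eta,\dots,r_{j_0}(u)\wedge\eta,\ \varrho_{j_0+1}(\lambda),\dots,\varrho_k(\lambda)\big)\in\mathcal D_n'\Big\}.$$
This set grows when $\lambda$ increases or points are added. Membership of $u$ depends only on the points in $\mathcal B(u,\eta)$. In particular, $\pi(\lambda)=P_\lambda(\tilde L_\lambda\cap B_0\ne\emptyset)$ is nondecreasing.

For $r\ge\eta/2$, changing $\lambda$ by $\Delta$ changes $\Phi(\lambda,r)$ by at least $ckh$, and $kh\gg\sqrt k$. By Lemma 5.1(a), with $Q_\lambda$-probability tending to one, all $\|u\|\le4\eta$ therefore satisfy
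$$r_{j_0}(u)\le\eta,\qquad\varrho_j(\lambda_u+\Delta)\le r_j(u)\le\varrho_j(\lambda_u-\Delta)\quad(j_0<j\le k).$$
We have $\lambda-\Delta\le\lambda_u\le\lambda$ on $B_0$, and $\lambda_u=\lambda-16\Delta$ on $\Sigma$. On this event, monotonicity gives
$$\tilde L_{\lambda-4\Delta}\subset\hat L\subset\tilde L_{\lambda+\Delta}\ \text{ within }B_0,\qquad\hat L\subset\tilde L_{\lambda-9\Delta}\ \text{ within }\Sigma.$$

On $\mathcal B(0,2\eta)$, the intensity of $Q_\lambda$ lies between those of $P_{\lambda-4\Delta}$ and $P_{\lambda+\Delta}$. On the annulus $\{3\eta\le\|u\|\le5\eta\}$, it is at most that of $P_{\lambda-9\Delta}$. By the monotone coupling of Poisson processes,
$$\begin{aligned}Q_\lambda(\tilde L_{\lambda-4\Delta}\cap B_0\ne\emptyset)&\ge\pi(\lambda-4\Delta),\\Q_\lambda(\tilde L_{\lambda+\Delta}\cap B_0\ne\emptyset)&\le\pi(\lambda+\Delta),\\Q_\lambda(\tilde L_{\lambda-9\Delta}\cap\Sigma\ne\emptyset)&\le m_d\,\pi(\lambda-9\Delta).\end{aligned}$$
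The first and third events depend on disjoint regions, so they are independent. This proves (5.11).

*Choice of the level.* Let $\pi_0=1/(2m_d)$. Suppose that $\pi(t-\delta)\ge\pi_0$ along a subsequence. Apply (P) to $E^{\rm in}$ with $\lambda=t-\delta+4\Delta$. Then w.h.p. $\hat L$ contains a point where $f<t-\delta/2$, which contradicts consistency.

Similarly, if $\pi(t+\delta)\le\pi_0$ along a subsequence, apply (P) to $E^{\rm out}$ with $\lambda=t+\delta-\Delta$. Then w.h.p. $\hat L$ misses a point where $f>t+\delta/2$, again a contradiction. Hence, for large $n$,
$$\pi(t-\delta)<\pi_0<\pi(t+\delta).$$

In part (ii), choose $\lambda_n\in[t-\delta,t+\delta]$ with $\pi(\lambda_n)=\pi_0$. In part (i), choose $\lambda_n=5\Delta+\inf\{\lambda:\pi(\lambda)\ge\pi_0\}$. In both cases,
$$\pi(\lambda_n-9\Delta)\le\pi_0\le\pi(\lambda_n-4\Delta),$$
so $Q_{\lambda_n}(E^{\rm iso})\ge\pi_0/2-\mathrm o(1)$. Components enclosed at different sites are distinct, and (P) completes the proof. ■

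### 5.5 Proof of Theorem 3.4

With $h=h(t)$, we have $\hat L_t=\{x:N(\mathcal B(x,h))\ge k\}$. The relevant features now appear at the much smaller scale $h/k$.

*A link made of half-spaces.* The polynomial $H$ is a sum of functions of one coordinate each. Approximate each of them on $[-2,2]$ by $\delta$ times an integer-valued step function with jumps $\pm1$ at distinct points. This gives an integer $m$ and finitely many distinct pairs $(e_j,c_j)$, with $e_j$ a signed coordinate vector and $|c_j|\le2$, such that
$$\Big|\delta\Big(\sum_j\mathbf 1_{[\langle u,e_j\rangle\ge c_j]}-m\Big)-H(u)\Big|\le3d\delta\quad\text{on }\mathcal B(0,2).$$
Moving the thresholds by a small enough $\varepsilon$ changes the sum by at most $d$ at any point. For small $\delta$ and $\varepsilon$, Lemma 5.4 thus yields
$$\sum_j\mathbf 1_{[\langle u,e_j\rangle\ge c_j+\varepsilon]}\ge m\ \text{ on }\Gamma^+,\qquad\sum_j\mathbf 1_{[\langle u,e_j\rangle\ge c_j-\varepsilon]}<m\ \text{ on }\Gamma^-.\tag{5.12}$$

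Around a site $z$, write points as $z+h(1+s/k)e$, with $\|e\|=1$. Let $B_z$ be the ball $\{s\le-3\}$ and $\Lambda_z=n\mu(B_z)$. Let $E_z$ be the event that

- $B_z$ contains exactly $k-m$ points;
- each of the disjoint patches $\{|s-c_j|<\varepsilon/4,\ \|e-e_j\|<\varepsilon/8\}$ contains exactly one point;
- the shell $\{|s|\le3\}$ contains no other point.

For $\|u\|\le2$ and $|s|\le3$,
$$\|(1+s/k)e-u/k\|=1+\frac{s-\langle u,e\rangle}k+\mathcal O(k^{-2}).$$
Together with (5.12), this shows that on $E_z$ the set $\hat L_t$ has an $i$-link in $\mathcal B(z,2h/k)$, for large $k$.

*The lower bound.* Take a small box around a point of $\{f=t\}$, in coordinates such that $\partial_df\ge c$ near the box, $f<t$ on its bottom face and $f>t$ on its top face. By Lemma 5.3(a), we may work with the Poisson process of intensity $nf$.

Place in the box a grid of mesh $5h/k$, and keep the sites with $|\Lambda_z-k|\le\sqrt k$. Along each of the $\asymp(k/h)^{d-1}$ vertical lines, $\Lambda_z$ increases by steps of order $h$. Each line thus retains $\asymp\sqrt k/h$ sites. At a retained site, the shell and the patches have mean counts of order one, so $\mathbb P(E_z)\asymp k^{-1/2}$. The number $Z$ of events $E_z$ that occur satisfies
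$$\mathbb EZ\asymp k^{d-1}h^{-d}\asymp nk^{d-2}.$$

Events at sites more than $3h$ apart are independent. For closer sites, $N(B_{z'}\setminus B_z)$ is Poisson with mean at least $ck\|z-z'\|/h$. Conditioning on the points in $B_z$ gives
$$\mathbb P(E_z\cap E_{z'})\le\mathbb P\big(N(B_z)=N(B_{z'})=k-m\big)\le Ck^{-1/2}\big(1+k\|z-z'\|/h\big)^{-1/2}.$$
Summing over $z'$ line by line, we get
$$\operatorname{Var}Z\le C\,\mathbb EZ\,\frac{\sqrt k}h\sum_{\mathbf j\in\mathbb Z^{d-1},\,\|\mathbf j\|\le k}(1+\|\mathbf j\|)^{-1/2}\le C\,\mathbb EZ\,\frac{k^{d-1}}h\le Ch^{d-1}(\mathbb EZ)^2 .$$
Hence $Z\ge\mathbb EZ/2$ w.h.p. The balls $\mathcal B(z,2h/k)$ are disjoint, and Lemma 5.4 gives the lower bound.

*The upper bound.* We return to the original sample. Write $\beta=\sum_i\beta_i$ and $\mathcal Y=\{R_k=h\}$. The Mayer-Vietoris sequence for the closed semialgebraic sets $\{R_k\le h\}$ and $\{R_k\ge h\}$ gives $\beta(\hat L_t)\le1+\beta(\mathcal Y)$.

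Tile $\mathbb R^d$ by closed cubes of side $h/k$. For a cube with center $z$, let $N_z$ count the observations within distance $h(1-\sqrt d/k)$ of $z$. Let $N_z'$ count the other observations within distance $h(1+\sqrt d/k)$. Denote their means by $\Lambda_z$ and $\Lambda_z'$. Each observation is counted by $\mathcal O(k^{d-1})$ of the $N_z'$, so
$$\Lambda_z\le Ck,\qquad\Lambda_z'\le C,\qquad\sum_z\Lambda_z'\le Cnk^{d-1}.\tag{5.13}$$

The set $\mathcal Y$ meets the cube only if $N_z<k\le N_z+N_z'$. Its trace on the cube, or on any face, is described by the signs of $N_z'+2d$ polynomials of degree at most two. In fixed dimension, the total Betti number of such a set is bounded by a polynomial in $N_z'$ (Gabrielov and Vorobjov [13]). The total Betti number of a finite union of closed semialgebraic sets is at most the sum of those of all their intersections [1, Chapter 7]. Each cube meets a bounded number of others, and therefore
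$$\beta(\mathcal Y)\le C\sum_z(N_z')^C\,\mathbf 1_{[k-N_z'\le N_z<k]}.\tag{5.14}$$

Every positive integer moment of $N_z'$ is $\mathcal O(\Lambda_z')$. The contribution of $[N_z'>\sqrt k]$ to the expectation of the $z$-th term is thus at most $C\Lambda_z'/k$.

Given $N_z'=j'\le\sqrt k$, the variable $N_z$ is binomial with mean $\Lambda_z+\mathcal O(\sqrt k)$ and variance at most $Ck$. For $|j-k|\le\sqrt k$, it follows that
$$\mathbb P(N_z=j\mid N_z'=j')\le Ck^{-1/2}\big(1+|\Lambda_z-k|/\sqrt k\big)^{-3}.$$
Indeed, if $|\Lambda_z-k|=\mathcal O(\sqrt k)$, this is the usual bound on the largest binomial atom. Otherwise, unimodality and Chebyshev's inequality bound an atom at distance $y$ from the mean by $Ck/y^3$.

The $z$-th term of (5.14) consequently has expectation at most
$$C\Lambda_z'\Big(\frac1k+\frac1{\sqrt k}\Big(1+\frac{|\Lambda_z-k|}{\sqrt k}\Big)^{-3}\Big).$$
By (5.13), the first part sums to $\mathcal O(nk^{d-2})$. So does the second outside any fixed neighborhood of $\{f=t\}$, since there $|\Lambda_z-k|\ge ck$.

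Cover such a neighborhood by finitely many boxes, near each of which some partial derivative of $f$ is bounded away from zero. Along a grid line in that direction, $\Lambda_z$ moves monotonically by steps of order $h$, so the second part sums to $\mathcal O(1/h)$ on the line. There are $\mathcal O((k/h)^{d-1})$ lines, and the total is $\mathcal O(k^{d-1}h^{-d})=\mathcal O(nk^{d-2})$. ■
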